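# ON THE MESH-INDEPENDENT CONVERGENCE RATE OF THE GENERALIZED HART-SOUL METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Martínez (Math. Comp. **59** (1992), 457–481) proved that the generalized Hart-Soul method converges superlinearly on each fixed discretization of a boundary value problem. We study how much of this speed survives mesh refinement, for elliptic difference equations on periodic $d$-dimensional grids. Suppose that the updated terms are $\gamma>0$ orders below the principal part. Under uniform stability and Hölder conditions, and from a good starting approximation, $k$ iterations reduce the residual by a factor $(ck^{-\min\{1/2,\gamma/d\}})^k$, where $c$ does not depend on the mesh. For $d\ge2\gamma$ we prove that this bound is optimal, using linear problems whose lower-order derivatives are approximated by fixed, sufficiently long difference formulas. For second-order equations with gradient terms in three dimensions, the best exponent valid for all schemes and meshes is therefore $1/3$, and not the customary $1/2$. When $\gamma=0$, mesh-independent superlinear convergence fails, even for a five-point scheme with constant coefficients.

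## 1. INTRODUCTION

A quasi-Newton method for a system $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, computes
$$x_{k+1}=x_k-B_k^{-1}F(x_k)$$
and corrects $B_k$ using the observed change in $F$. When the correction is a least-change secant update, local superlinear convergence can usually be obtained from the theory of Dennis and Walker [4] or from that of Martínez [12]. Both rest on the bounded deterioration technique of [2].

In [13], Martínez derived the main results of the first theory from the second. He then applied the second theory to systems whose Jacobian is
$$J(x)=M_m+\sum_{j=0}^{m-1}D_j(x)M_j,\qquad M_0=I.\tag{1.1}$$
Here the $M_j$ are known matrices, typically difference operators, and the $D_j(x)$ are diagonal. His Generalized Hart-Soul (GHS) method updates approximations of the diagonal factors only. It extends an algorithm of Hart and Soul [7], of which Kelley and Sachs [9] had given a superlinearly convergent version in function space. Theorem 6.1 of [13] establishes local superlinear convergence of GHS for each fixed $n$. It gives no rate, and it does not say what happens when the mesh is refined.

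Explicit rates are now available for the classical dense updates [8, 10, 15]. They have the form $(c/\sqrt k)^k$, where $c$ involves the dimension or a Frobenius norm of the initial matrix error. For compact perturbations of the identity there are dimension-free results for Broyden-like methods [6] and for conjugate gradients [1, 18]. On the negative side, BFGS with exact line searches can have Q-order one [11], and a lower bound uniform in the dimension is known for BFGS on convex functions [5]. These results do not cover GHS, which makes a separate correction at each grid point. We know of no explicit mesh-independent rate for it, and of no corresponding lower bound.

In this paper we supply both. Let $d$ be the dimension of the grid and $h$ the mesh width. Let $\gamma$ be the gap between the order of $M_m$ and the order of the other $M_j$.

In §2 we describe the method and our assumptions. In §3 we prove, for $\gamma>0$ and good starting data, that the ratios of consecutive residuals are summable to the power $\max\{2,d/\gamma\}$, uniformly in $h$.

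The main result is in §4. For $d\ge2$ and sufficiently long difference formulas, we construct linear problems on which these ratios remain of order $h^\gamma$ during a number of iterations proportional to $h^{-d}$. For $d\ge2\gamma>0$ this matches §3 up to constant factors. The exponent cannot be improved even for a single differential equation with continuous coefficients.

In §5 we consider nearest-neighbor stencils. We show that the exponent must still deteriorate as $d$ grows, and that there is no mesh-independent superlinear bound when $\gamma=0$.

*Notation.* Let $G=(\mathbb Z/N\mathbb Z)^d$, $h=1/N$, and $n=N^d$. We identify $\mathbb R^n$ with the real functions on $G$. The Euclidean norm is $|\cdot|$. For a scalar or vector function $v$ on $G$ we put
$$\|v\|_r=\Big(n^{-1}\sum_{i\in G}|v(i)|^r\Big)^{1/r},\qquad\|v\|_\infty=\max_{i\in G}|v(i)|.$$
These norms increase with $r$. The associated operator norms are written $\|\cdot\|_{r\to s}$. The letter $c$ denotes positive constants, independent of $N$ and $k$, which may change from line to line.

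## 2. THE GENERALIZED HART-SOUL METHOD ON A GRID

For $\nu=1,\dots,d$, define
$$(T_\nu v)(i)=v(i+e_\nu),\qquad\partial_\nu=h^{-1}(T_\nu-I),\qquad\Delta_h=h^{-2}\sum_{\nu=1}^d(T_\nu-2I+T_\nu^{-1}).$$
A *difference operator of order at most $\ell$* is a fixed linear combination, independent of $N$, of operators $T^z\partial^\alpha$, where $z\in\mathbb Z^d$ and $\alpha$ is a multi-index of length at most $\ell$.

A *scheme* consists of the dimension $d$, integers $\mu\ge1$ and $0\le\ell\le2\mu$, the operators
$$M_0=I,\qquad M_m=(I-\Delta_h)^\mu,$$
and difference operators $M_1,\dots,M_{m-1}$ of order at most $\ell$. We set $\gamma=2\mu-\ell$. For the equation $-\Delta u+u+f(\xi,u,\nabla u)=0$, we have $\mu=\ell=\gamma=1$.

Write
$$\mathcal Mv(i)=\big((M_0v)(i),\dots,(M_{m-1}v)(i)\big)\in\mathbb R^m.$$
We regard $m$ diagonal matrices as one field $C:G\to\mathbb R^m$, and define
$$B[C]v=M_mv+C\cdot\mathcal Mv,$$
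where the scalar product is taken at each grid point. So (1.1) reads $J(x)=B[D(x)]$.

Given $x_0$ and $C_0$, the GHS method sets
$$B_k=B[C_k],\qquad s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k.\tag{2.1}$$
The field $C_{k+1}$ minimizes $\|C-C_k\|_2$ subject to $B[C]s_k=F(x_{k+1})-F(x_k)$; see [13, (6.6)]. This problem separates over the grid points. With $u_k=\mathcal Ms_k$, its solution is
$$C_{k+1}(i)=C_k(i)+F(x_{k+1})(i)\,\frac{u_k(i)}{|u_k(i)|^2}.\tag{2.2}$$
If $u_k(i)=0$, the constraint at $i$ holds automatically and $C_{k+1}(i)=C_k(i)$. If $F(x_k)=0$, the method stops, and all later residuals and residual ratios are taken to be zero.

**Assumption 1.** $F(x_*)=0$, and $F$ is continuously differentiable on $\Omega=\{x:\|\mathcal M(x-x_*)\|_\infty<\omega\}$, where $0<\omega\le\infty$. There $J(x)=B[D(x)]$, with $D$ continuous, and for some $L\ge0$ and $p\in(0,1]$,
$$\|D(x)-D(x_*)\|_\infty\le L\|\mathcal M(x-x_*)\|_\infty^p.$$

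The last condition holds if $F(x)(i)=(M_mx)(i)+f(hi,\mathcal Mx(i))$ and the gradient of $f$ in its second argument is uniformly Hölder continuous in that argument. We write $D_*=D(x_*)$ and $J_*=J(x_*)$.

**Assumption 2.** $J_*$ is nonsingular, $\|J_*^{-1}\|_{2\to2}\le\Lambda$, and $\|D_*\|_\infty\le\Lambda$.

The Fourier symbol of $I-\Delta_h$ is at least $1$, and at least the squared modulus of the symbol of each $\partial_\nu$. Therefore,
$$\|\mathcal Mv\|_2\le c\|(I-\Delta_h)^{\ell/2}v\|_2.\tag{2.3}$$
In particular, $\|\mathcal MM_m^{-1}\|_{2\to2}\le c$. By a Neumann series, there is $\delta_0\in(0,1]$, depending only on the scheme, such that
$$\|C\|_\infty\le\delta_0\quad\Longrightarrow\quad\|B[C]^{-1}\|_{2\to2}\le2.\tag{2.4}$$

For $0<\delta\le\delta_0$, let $\mathcal R(N,\delta)$ be the set of runs of (2.1)–(2.2) with
$$F(x)=B[D]x,\qquad\|D\|_\infty\le\delta,\qquad C_0=0,\qquad x_0\ne0.$$
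These are linear problems, started from the principal part $B_0=M_m$. They satisfy Assumptions 1 and 2 with $x_*=0$, $L=0$, and $\Lambda=2$. Scaling $x_0$ does not change the residual ratios, so $x_0$ may be taken as close to $x_*$ as we wish.

## 3. MESH-INDEPENDENT LOCAL CONVERGENCE

Throughout this section $\gamma>0$. A pair $1\le r\le s\le\infty$ is called *admissible* if $1/r-1/s<\gamma/d$, or if $1/r-1/s=\gamma/d$ with $r>1$ and $s<\infty$.

The first lemma is a discrete Sobolev inequality. Its proof follows the semigroup argument of Varopoulos [17].

**Lemma 3.1.** *If $(r,s)$ is admissible, then $\|\mathcal MM_m^{-1}\|_{r\to s}\le c$.*

*Proof.* Let $t>0$ and $\lambda=t/h^2$. The operator $e^{t\Delta_h}$ is the product of the commuting operators $e^{\lambda(T_\nu^{\pm1}-I)}$. Each of them is an average of shifts with the Poisson weights $\pi_j=e^{-\lambda}\lambda^j/j!$. Moreover,
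$$(T_\nu-I)e^{\lambda(T_\nu-I)}=\sum_{j\ge0}\pi_j(j/\lambda-1)T_\nu^j,\qquad\sum_{j\ge0}\pi_j|j/\lambda-1|\le\lambda^{-1/2}.$$
Hence $\|\partial_\nu e^{t\Delta_h}\|_{s\to s}\le t^{-1/2}$. Dividing $t$ into equal parts, we get
$$\|\mathcal Me^{t\Delta_h}\|_{s\to s}\le c(1+t^{-\ell/2}).$$

With respect to normalized counting measure, the convolution kernel of $e^{t\Delta_h}$ is nonnegative and has mean $1$. Since $4N^2\sin^2(\pi j/N)\ge16j^2$ for $|j|\le N/2$, its Fourier series bounds it by
$$\Big(\sum_{j\in\mathbb Z}e^{-16tj^2}\Big)^d\le(1+t^{-1/2})^d.$$
Let $\theta=1/r-1/s$. Young's inequality gives $\|e^{t\Delta_h}\|_{r\to s}\le(1+t^{-1/2})^{d\theta}$.

Now $\mathcal MM_m^{-1}=\int_0^\infty H_t\,dt$, where $H_t=t^{\mu-1}e^{-t}\mathcal Me^{t\Delta_h}/(\mu-1)!$. Using both estimates at time $t/2$, we obtain, for all $r\le s$,
$$\|H_t\|_{r\to s}\le c\,e^{-t/2}\,t^{(\gamma-d\theta)/2-1}.\tag{3.1}$$
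This proves the lemma when $\theta<\gamma/d$.

Suppose that $1\le r<d/\gamma$, $\theta=\gamma/d$, and $\|f\|_r=1$. By (3.1), for all $\tau>0$,
$$\Big\|\int_0^\tau H_tf\,dt\Big\|_r\le c\tau^{\gamma/2},\qquad\Big\|\int_\tau^\infty H_tf\,dt\Big\|_\infty\le c\tau^{-d/(2s)}.$$
Given $\sigma>0$, choose $\tau$ so that the second bound equals $\sigma/2$. The proportion of grid points where $|\mathcal MM_m^{-1}f|>\sigma$ is then at most $c(\tau^{\gamma/2}/\sigma)^r=c\sigma^{-s}$. Thus we have weak type $(r,s)$, uniformly in $N$, for every $r\in[1,d/\gamma)$. The Marcinkiewicz interpolation theorem [16, Appendix B] gives strong type for $1<r<d/\gamma$. $\square$

**Lemma 3.2.** *Under Assumption 2, $\|\mathcal MJ_*^{-1}\|_{r\to s}\le c$ for each admissible pair, where $c$ depends only on the scheme, $\Lambda$, $r$, and $s$.*

*Proof.* Write $J_*=(I+H)M_m$, where $H=D_*\cdot\mathcal MM_m^{-1}$. By Lemma 3.1, it suffices to bound $\|(I+H)^{-1}\|_{r\to r}$.

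Since $\ell<2\mu$, (2.3) implies that $\Lambda\|\mathcal Mv\|_2\le\frac12\|M_mv\|_2+c\|v\|_2$. For $v=J_*^{-1}f$, this yields
$$\|M_mv\|_2\le\|f\|_2+\tfrac12\|M_mv\|_2+c\Lambda\|f\|_2.$$
So $\|(I+H)^{-1}\|_{2\to2}\le c$.

Every pair with $0\le1/r-1/s\le1/(2d)$ is admissible. Hence $\|H^d\|_{1\to2}$ and $\|H^d\|_{2\to\infty}$ are bounded. The result follows from
$$(I+H)^{-1}=\sum_{j=0}^{2d-1}(-H)^j+H^d(I+H)^{-1}H^d.\qquad\square$$

Let $\kappa=\max\{2,d/\gamma\}$, fix $a\in(1,\kappa)$, and define
$$\rho_k=\frac{\|F(x_{k+1})\|_a}{\|F(x_k)\|_a},\qquad\eta=\|C_0-D_*\|_\infty+L\|\mathcal M(x_0-x_*)\|_\infty^p.$$
When $d>2\gamma$, we may take $a=2$.

**Theorem 3.3.** *Let $\gamma>0$, and let Assumptions 1 and 2 hold. There exist $\eta_0,c>0$, depending only on the scheme, $\Lambda$, $p$, and $a$, with the following property. If $x_0\in\Omega$ and $\eta\le\eta_0$, the sequence generated by (2.1)–(2.2) is well defined, converges to $x_*$, and satisfies*
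$$\Big(\sum_{k\ge0}\rho_k^t\Big)^{1/t}\le c\,\eta\,N^{d/t-d/\kappa}\qquad(2\le t\le\kappa)\tag{3.2}$$
*and*
$$\|F(x_k)\|_\infty\le\big(c\,\eta\,k^{-1/\kappa}\big)^k\|F(x_0)\|_\infty\qquad(k\ge1).\tag{3.3}$$

*Proof.* Define $b$ and $r_0,\dots,r_{2d}$ by
$$\frac1b=\frac1a-\frac1\kappa,\qquad\frac1{r_j}=\frac1a\Big(1-\frac j{2d}\Big).$$
The pairs $(a,b)$, $(r_j,r_j)$, and $(r_j,r_{j+1})$ are admissible. Let $\beta$ bound $\|\mathcal MJ_*^{-1}\|_{r\to s}$ for all of them. If $\|C-D_*\|_\infty\le1/(2\beta)$, then $B[C]$ is nonsingular and, for the same pairs,
$$\|\mathcal MB[C]^{-1}\|_{r\to s}\le2\beta.\tag{3.4}$$

Put $E_k=C_k-D_*$ and $Z_k=\int_0^1D(x_k+\tau s_k)\,d\tau-D_*$. Then $F(x_{k+1})=(Z_k-E_k)\cdot u_k$. Let $\Pi_k(i)$ be the orthogonal projector onto the span of $u_k(i)$, and let $\alpha_k=|\Pi_k(Z_k-E_k)|$. At each grid point,
$$E_{k+1}=(I-\Pi_k)E_k+\Pi_kZ_k,\qquad|F(x_{k+1})|=\alpha_k|u_k|.\tag{3.5}$$

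Let $c_1=(1-2^{-p})^{-1}$, $\eta_0=[4\beta(c_1+1)]^{-1}$, and $\varepsilon_k=\|\mathcal M(x_k-x_*)\|_\infty$. We prove by induction that
$$\varepsilon_k\le2^{-k}\varepsilon_0,\qquad\|E_k\|_\infty\le\|E_0\|_\infty+L\varepsilon_0^p\sum_{l<k}2^{-pl}\le c_1\eta.$$
Assume this for $k$. We have
$$B_k(x_{k+1}-x_*)=\Big(C_k-\int_0^1D(x_*+\tau(x_k-x_*))\,d\tau\Big)\cdot\mathcal M(x_k-x_*).$$
So (3.4) gives $\varepsilon_{k+1}\le2\beta(c_1+1)\eta\,\varepsilon_k\le\varepsilon_k/2$. Thus $x_{k+1}\in\Omega$ and $\|Z_k\|_\infty\le2^{-pk}L\varepsilon_0^p$. By (3.5), the induction is complete.

We now apply the telescoping argument of [2] at each grid point. By (3.5),
$$|E_{k+1}|^2=|E_k|^2-|\Pi_kE_k|^2+|\Pi_kZ_k|^2.$$
Hence $\sum_k|\Pi_kE_k|^2\le|E_0|^2+\sum_k|Z_k|^2\le(c_1\eta)^2$, and so $\sum_k\alpha_k^2\le(2c_1\eta)^2$. For $t\ge2$ it follows that $\sum_k\alpha_k^t\le(2c_1\eta)^t$. Averaging over $G$, we get
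$$\sum_k\|\alpha_k\|_t^t\le(2c_1\eta)^t.\tag{3.6}$$

By (3.4), (3.5), and Hölder's inequality,
$$\|F(x_{k+1})\|_a\le\|\alpha_k\|_\kappa\|u_k\|_b\le2\beta\|\alpha_k\|_\kappa\|F(x_k)\|_a.$$
Since $\|\alpha_k\|_\kappa\le n^{1/t-1/\kappa}\|\alpha_k\|_t$ for $t\le\kappa$, (3.2) follows from (3.6).

Taking $t=\kappa$ and using the arithmetic-geometric mean inequality, we obtain
$$\|F(x_k)\|_a\le(c\eta k^{-1/\kappa})^k\|F(x_0)\|_a.$$
By (3.4) and (3.5), we also have $\|F(x_{k+1})\|_{r_{j+1}}\le c\eta\|F(x_k)\|_{r_j}$. Using this in the last $2d$ iterations gives, for $k>2d$,
$$\|F(x_k)\|_\infty\le(c\eta)^k(k-2d)^{-(k-2d)/\kappa}\|F(x_0)\|_\infty.$$
Since $k^k(k-2d)^{-(k-2d)}\le(ek)^{2d}\le e^{2dk}$, this proves (3.3) for $k>2d$. For $k\le2d$, it follows from $\|F(x_{k+1})\|_\infty\le c\eta\|F(x_k)\|_\infty$. $\square$

## 4. OPTIMALITY OF THE RATE

Formula (2.2) is normalized at each grid point. Hence a step can reveal the coefficients at a point even if it is extremely small there. To slow the method down, the steps must vanish exactly near the coefficients that are still to be used, although each step solves an elliptic equation.

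We arrange that each step reveals one small patch of coefficients, and that the residual left on that patch produces another step of small support. Revealing a problem one piece at a time is the idea of the chain constructions of complexity theory [3, 14]. Our task is to fit a chain of length proportional to $n$ into an elliptic difference equation.

**Lemma 4.1.** *Consider a scheme with $\gamma\ge0$. Let $v_0,\dots,v_K\in\mathbb R^n$ be nonzero, let $Q_0,\dots,Q_K\subset G$ be pairwise disjoint, and let $c_2\ge1$. Assume that:*

(a) *$M_mv_k$ vanishes outside $Q_k$, and for each $r$ the norm $\|M_mv_k\|_r$ does not depend on $k$;*

(b) *if $k\ge1$ and $i\in Q_k$, then $\mathcal Mv_l(i)\cdot\mathcal Mv_{k-1}(i)=0$ for all $l\notin\{k-1,k\}$;*

(c) *$\|M_mv_k\|_\infty\le c_2h^{-2\mu}$ and $\|\mathcal Mv_k\|_\infty\le c_2h^{-\ell}$ for all $k$, and $|\mathcal Mv_{k-1}|\ge h^{-\ell}/c_2$ on $Q_k$ for $k\ge1$.*

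*Then, for every $\delta\in(0,\delta_0]$, some run in $\mathcal R(N,\delta)$ satisfies*
$$\frac{\|F(x_{k+1})\|_r}{\|F(x_k)\|_r}\ge\frac{\delta h^\gamma}{6c_2^2}\qquad(0\le k<K,\ \ 1\le r\le\infty).$$

*Proof.* Let $\varrho=\delta h^\gamma/(2c_2^2)$. For $k\ge1$ and $i\in Q_k$, put $u=\mathcal Mv_{k-1}(i)$, $u'=\mathcal Mv_k(i)$, and
$$D(i)=-\frac{\varrho\,(M_mv_k)(i)}{|u|^2+\varrho\,u\cdot u'}\;u.\tag{4.1}$$
Set $D=0$ elsewhere. By (c), $|\varrho\,u\cdot u'|\le|u|^2/2$. Therefore $\|D\|_\infty\le2c_2^2\varrho h^{-\gamma}=\delta$.

Let $F(x)=B[D]x$ and $X_k=\sum_{l=k}^K\varrho^lv_l$. By (a) and (b), $F(X_k)$ vanishes outside $Q_k\cup\dots\cup Q_K$. On $Q_l$, with $l>k$, it equals
$$\varrho^{l-1}\big[\varrho M_mv_l+D\cdot(\mathcal Mv_{l-1}+\varrho\mathcal Mv_l)\big],$$
which is zero by (4.1). So $F(X_k)$ is supported in $Q_k$, and there
$$F(X_k)=\varrho^k(M_mv_k+D\cdot\mathcal Mv_k).\tag{4.2}$$

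Start from $x_0=X_0$ and $C_0=0$. We claim that, for $k\le K$, $x_k=X_k$ and $C_k$ equals $D$ on $Q_0\cup\dots\cup Q_k$ and zero elsewhere. Assume this for some $k<K$. By (2.4), $B_k$ is nonsingular. By (a), (b), and (4.2), $\varrho^kB_kv_k=F(X_k)$. Hence $s_k=-\varrho^kv_k$ and $x_{k+1}=X_{k+1}$.

The new residual is supported in $Q_{k+1}$, so (2.2) changes the coefficients only there. On $Q_{k+1}$ we have $C_k=0$ and $F(x_{k+1})=D\cdot u_k$, and $D$ is a multiple of $u_k\ne0$. So (2.2) gives $C_{k+1}=D$ on $Q_{k+1}$. The claim is proved.

Finally, $F(x_0)=M_mv_0$. For $k\ge1$, (4.1) and (4.2) show that on $Q_k$
$$F(x_k)=\varrho^k\,\frac{|u|^2}{|u|^2+\varrho\,u\cdot u'}\,M_mv_k,$$
where the fraction lies in $[2/3,2]$. By (a), each residual ratio is at least $\varrho/3$. $\square$

The patches will follow a path that changes axis at every move and occupies a fixed proportion of a cube. Let $\nu(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$.

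**Lemma 4.2.** *Let $d\ge2$ and $w\ge1$. For every sufficiently large integer $S$, there are distinct points $z_0,\dots,z_K\in\{0,\dots,S\}^d$, with $K\ge cS^d$ and $c=c(d,w)$, such that for $1\le k\le K$:*

(i) *$z_k-z_{k-1}\in\{\pm e_{\nu(k)},\pm2e_{\nu(k)}\}$;*

(ii) *if $z_l-z_k=je_{\nu(k)}$ with $|j|\le w$, then $l\in\{k-1,k\}$.*

*Proof.* For an integer $V\ge2$, take a nearest-neighbor path that visits each point of $\{0,\dots,V-1\}^d$ once. Let $P:[0,V^d-1]\to\mathbb R^d$ be its piecewise linear parametrization with unit speed. Let $\mathbf 1=(1,\dots,1)$. Define an invertible linear map $\Phi$ by $\Phi e_1=\mathbf 1$ and $\Phi e_\nu=\mathbf 1-2e_\nu$ for $\nu\ge2$. For an integer $R$ to be chosen, put
$$q(t)=R\,\Phi P(t/R),\qquad t=0,1,\dots,R(V^d-1).$$

Let $\epsilon(t)=q(t)-q(t-1)$ for $t\ge1$, and $\epsilon(0)=\epsilon(1)$. Then $\epsilon(t)\in\{-1,1\}^d$, and $\epsilon$ is constant on each of the blocks $\{0,\dots,R\}$, $\{R+1,\dots,2R\}$, and so on. Define
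$$y(t)=2q(t)+\tfrac12(\mathbf 1-\epsilon(t)).$$
Every coordinate of $y(t+1)-y(t)$ belongs to $\{\pm1,\pm2\}$. Moreover, each coordinate $y_\nu$ is injective on the union of two consecutive blocks. Indeed, if $\epsilon_\nu$ has the same sign on both blocks, then $y_\nu$ is strictly monotone on the union. Otherwise $y_\nu$ is strictly monotone on each block, even on one of them, and odd on the other.

We pass from $y(t)$ to $y(t+1)$ by changing the coordinates one at a time, in the order $1,\dots,d$. This defines $z_0,\dots,z_K$, with $z_{td}=y(t)$ and $K=dR(V^d-1)$. Property (i) holds.

Suppose that $z_k$ and $z_l$ differ by at most $w$ in every coordinate. Let $t=\lfloor k/d\rfloor$ and $t'=\lfloor l/d\rfloor$. The coordinates of $z_k-2q(t)$ and $z_l-2q(t')$ have modulus at most $2$. Since $\Phi$ is invertible, the $\ell^1$ distance between $P(t/R)$ and $P(t'/R)$ is at most $A/R$, where $A$ depends only on $d$ and $w$. Choose $R\ge A+2$.

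Lattice edges without a common vertex are at distance at least $1$. So these two points lie on the same edge of $P$ or on consecutive edges, and their $\ell^1$ distance is $|t-t'|/R$. Hence $|t-t'|\le R-2$, and all the values of $y$ used in $z_k$ and $z_l$ come from two consecutive blocks. By injectivity, if $z_k$ and $z_l$ have the same $\nu$th coordinate, then no move in direction $\nu$ occurs between them.

It follows that the points are distinct. Property (ii) also follows, because the moves numbered $k-1$ and $k+1$ are not in direction $\nu(k)$. The path has diameter at most $cV$. We take $V$ proportional to $S$ and translate the path into the cube. $\square$

We call a scheme *long* if $m=d+1$ and its operators of order at most $\ell$ are
$$M_\nu=h^{-\ell}\sum_{|j|\le w}a_jT_\nu^j,\qquad\nu=1,\dots,d,$$
where $w\ge5\mu d+2$ and $a_j\ne0$ for $1\le|j|\le5\mu d+2$. Thus there is one difference formula for each coordinate direction, and its length does not depend on $N$.

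For $\ell=1$, the classical centered approximation of the first derivative with accuracy $2w$ qualifies, since its coefficients are
$$a_j=\frac{(-1)^{j+1}(w!)^2}{j\,(w-j)!\,(w+j)!}\qquad(j\ne0).$$
For any $\ell$, we may add a small multiple of $h^{-\ell}(T_\nu-2I+T_\nu^{-1})^w$ to $\partial_\nu^\ell$.

**Theorem 4.3.** *Consider a long scheme with $d\ge2$ and $\gamma\ge0$. There exist $c,N_0>0$, depending only on the scheme, such that for all $N\ge N_0$ and $\delta\in(0,\delta_0]$, some run in $\mathcal R(N,\delta)$ satisfies*
$$\frac{\|F(x_{k+1})\|_r}{\|F(x_k)\|_r}\ge c\,\delta\,h^\gamma\qquad(0\le k<cN^d,\ \ 1\le r\le\infty).\tag{4.3}$$

*Proof.* Let $g=2\mu d+1$, and apply Lemma 4.2 with $S=\lfloor N/(4g)\rfloor$. For large $N$, the sets below and their $w$-neighborhoods lie in a cube of side less than $N/2$, so we may work in $\mathbb Z^d$. Define
$$b_{k\nu}=\mu\,\big((\nu-k-1)\bmod d\big),$$
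with remainders in $\{0,\dots,d-1\}$. Consider the boxes of grid points
$$P_k=gz_k+\prod_{\nu=1}^d[-b_{k\nu},b_{k\nu}],\qquad Q_k=gz_k+\prod_{\nu=1}^d[-b_{k\nu}-\mu,\,b_{k\nu}+\mu].$$
Let $v_k$ be the indicator function of $P_k$. We verify the hypotheses of Lemma 4.1.

Since $Q_k\subset gz_k+[-\mu d,\mu d]^d$, the sets $Q_k$ are disjoint. The stencil of $M_m$ has radius $\mu$, so $M_mv_k$ vanishes outside $Q_k$. The boxes $P_k$ are obtained from each other by translations and permutations of coordinates, and these commute with $M_m$. This proves (a).

Fix $k\ge1$ and $i\in Q_k$, and let $\nu=\nu(k)$. By the definition of the half-widths,
$$b_{k-1,\nu}=0,\qquad b_{k-1,\nu'}=b_{k\nu'}+\mu\quad(\nu'\ne\nu).$$
So $P_{k-1}$ is one layer thick in direction $\nu$, and it has the same cross section as $Q_k$. The line through $i$ in direction $\nu$ therefore meets $P_{k-1}$ in exactly one point $i+je_\nu$. By (i),
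$$\mu d+1\le|j|\le2g+\mu d=5\mu d+2.$$
The lines through $i$ in the other coordinate directions miss $P_{k-1}$. Hence $\mathcal Mv_{k-1}(i)$ has exactly one nonzero component, namely
$$(M_\nu v_{k-1})(i)=a_jh^{-\ell}.\tag{4.4}$$
This gives the lower bound in (c). The upper bounds follow from $\|v_k\|_\infty=1$.

By (4.4), condition (b) says that $(M_\nu v_l)(i)=0$ for $l\notin\{k-1,k\}$. If $(M_\nu v_l)(i)\ne0$, then $i+j'e_\nu\in P_l$ for some $|j'|\le w$. So $z_l$ and $z_k$ agree in all coordinates except the $\nu$th, where they differ by at most $(w+2\mu d)/g\le w$. By (ii), $l\in\{k-1,k\}$. Since $K\ge cN^d$, the theorem follows from Lemma 4.1. $\square$

In the next statement, $\asymp$ means that the quotient of the two sides lies between positive constants that depend only on the scheme and on $a$.

**Corollary 4.4.** *Consider a long scheme with $d\ge2\gamma>0$, and let $\delta>0$ be sufficiently small. Then, for all $k\ge1$,*
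$$\sup_N\ \sup_{\mathcal R(N,\delta)}\Big(\frac{\|F(x_k)\|_\infty}{\|F(x_0)\|_\infty}\Big)^{1/k}\asymp\delta\,k^{-\gamma/d}.\tag{4.5}$$
*Moreover, for every $N\ge N_0$ and $2\le t\le d/\gamma$,*
$$\sup_{\mathcal R(N,\delta)}\Big(\sum_{k\ge0}\rho_k^t\Big)^{1/t}\asymp\delta\,N^{d/t-\gamma}.\tag{4.6}$$

*Proof.* Here $\kappa=d/\gamma$ and $\eta\le\delta$, so the upper bounds are (3.3) and (3.2). The lower bound in (4.6) follows by summing the $t$th powers of (4.3). For (4.5), take the least $N\ge N_0$ for which (4.3) covers $k$ iterations. Then $N\le ck^{1/d}$, and we multiply the first $k$ ratios. $\square$

For example, if $d=3$ and $\gamma=1$, the sum of the cubes of the residual ratios is bounded independently of the mesh, while the sum of their squares can be of order $\delta^2/h$.

In Theorem 4.3 the coefficients depend on the mesh. The following theorem shows that fixing the differential equation does not improve the exponent.

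**Theorem 4.5.** *Consider a long scheme with $d\ge2$ and $\gamma>0$, and let $\delta\in(0,\delta_0]$. There are a continuous function $\mathcal D:(\mathbb R/\mathbb Z)^d\to\mathbb R^m$, with $|\mathcal D|\le\delta$, and integers $N_j\to\infty$ with the following property. For $N=N_j$, $D(i)=\mathcal D(hi)$, $C_0=0$, and a suitable $x_0$, the run on $F(x)=B[D]x$ has at least $N_j^{d-o(1)}$ initial ratios $\rho_k\ge N_j^{-\gamma-o(1)}$. In particular, $\sum_k\rho_k^t\to\infty$ as $j\to\infty$, for every $t\in(0,d/\gamma)$.*

*Proof.* Choose disjoint closed cubes $\Gamma_j\subset(0,1/2)^d$, with sides $\sigma_j$. Choose $N_j$ so that $\sigma_jN_j$ is large and $N_j^{1/j}\ge j/\sigma_j$. On the grid of size $N_j$, carry out the construction of Theorem 4.3 with $\delta/j$ in place of $\delta$. Place the sets $Q_k$ inside $N_j\Gamma_j$, at distance more than $w+1$ from its boundary. This gives at least $c(\sigma_jN_j)^d$ ratios, each at least $c(\delta/j)N_j^{-\gamma}$.

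Extend the resulting field by multilinear interpolation to a continuous function $\mathcal D_j$. It is supported in $\Gamma_j$, and $|\mathcal D_j|\le\delta/j$. Hence $\mathcal D=\sum_j\mathcal D_j$ is continuous and $|\mathcal D|\le\delta$.

In the $j$th run, $\mathcal Mx_k$ vanishes outside $N_j\Gamma_j$ for $k\le K$. So adding the other functions $\mathcal D_l$ does not change the values $F(x_k)$, and these iterations remain the same. $\square$

*Remark.* Weighting the coefficients in the least-change problem does not avoid these examples. By (4.4), wherever the secant equation requires a correction, $u_k(i)$ has a single nonzero component. Hence the same run is obtained for any positive weights, even if they depend on the grid point, the mesh, and the iteration.

## 5. NEAREST-NEIGHBOR SCHEMES

In this section $\mu=1$, $d\ge2$, and $N\ge6$ is even. Let $d'=\lfloor d/2\rfloor$. For a function $f$ on $(\mathbb Z/N\mathbb Z)^{d'}$, define
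$$(Uf)(i)=(-1)^{i_2+i_4+\dots+i_{2d'}}\,f(i_1-i_2,\dots,i_{2d'-1}-i_{2d'}).$$
For $\lambda=1,\dots,d'$ we have $T_{2\lambda-1}U=UT_\lambda$ and $T_{2\lambda}U=-UT_\lambda^{-1}$. If $d$ is odd, $T_dU=U$. Therefore,
$$(I-\Delta_h)U=(1+4d'h^{-2})\,U.\tag{5.1}$$
These are the familiar eigenfunctions of the discrete Laplacian that alternate in sign along diagonals.

**Theorem 5.1.** *Let $M_1,\dots,M_{2d}$ be the one-sided differences $\partial_\nu$ and $T_\nu^{-1}\partial_\nu$, with $m=2d+1$ and $\gamma=1$. For each $\delta\in(0,\delta_0]$, some run in $\mathcal R(N,\delta)$ satisfies $\rho_k\ge c\delta h$ for $0\le k<N^{d'}-1$. Hence $\sum_k\rho_k^t$ has no bound independent of the mesh if $0<t<\lfloor d/2\rfloor$.*

*Proof.* Let $z_0,\dots,z_K$, $K=N^{d'}-1$, be a nearest-neighbor path through all points of $(\mathbb Z/N\mathbb Z)^{d'}$. Let $v_k=U1_{\{z_k\}}$, and let $Q_k$ be its support. Condition (a) of Lemma 4.1 follows from (5.1).

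If $i\in Q_k$ and $l\ne k$, then $v_l(i)=0$. So the components of $\mathcal Mv_l(i)$ are $0$ and $\pm h^{-1}v_l(i\pm e_\nu)$. Since the $v_l$ have disjoint supports, (b) holds. For $k\ge1$, every point of $Q_k$ has a neighbor in $Q_{k-1}$, which gives (c). The result follows from Lemma 4.1. $\square$

Finally, we consider the case in which the leading coefficients are also updated, as is natural for quasilinear equations. The example is the five-point discretization of
$$u-(1+\delta)u_{\xi_1\xi_1}-(1-\delta)u_{\xi_2\xi_2}=0.$$

**Theorem 5.2.** *Let $d=2$, $m=3$, and $M_\nu=T_\nu^{-1}\partial_\nu^2$ for $\nu=1,2$, so that $\gamma=0$. Let $0<\delta<1$,*
$$F(x)=M_3x-\delta(M_1-M_2)x,$$
*and $C_0=0$. For a suitable $x_0\ne0$,*
$$\|F(x_k)\|_r\ge(2\delta/5)^k\|F(x_0)\|_r\qquad(0\le k<N/2,\ \ 1\le r\le\infty).$$

*Proof.* Here $D=(0,-\delta,\delta)$. Let $T$ be the shift on $\mathbb Z/N\mathbb Z$, $\sigma=1+4h^{-2}$, and $\theta=2\delta/(4+h^2)$. Then $2\delta/5\le\theta<1/2$, and
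$$M_3U=\sigma U,\qquad B[D]U=\sigma U\big(I-\theta(T+T^{-1})\big).$$
Choose $x_0$ so that $F(x_0)=\sigma U1_{\{0\}}$. Put $I_0=\emptyset$, $I_1=\{-1,1\}$, and $I_k=\{-k,\dots,k\}$ for $k\ge2$. We prove by induction that, for $k<N/2$:

(i) $C_k(i)=D$ if $i_1-i_2\in I_k$, and $C_k(i)=0$ otherwise;

(ii) $F(x_k)=\sigma Uf_k$, where $f_k$ is nonnegative, even, and supported in $\{-k,\dots,k\}$, and $f_k(k)\ge\theta^k$.

Both statements hold for $k=0$. Assume them for $k$, where $k+1<N/2$. Comparing symbols, we see that $\|(M_1-M_2)M_3^{-1}\|_{2\to2}\le1$. So $B_k$ is nonsingular, and $s_k=-Ug_k$, where
$$\big(I-\theta\,1_{I_k}(T+T^{-1})\big)g_k=f_k.$$
The Neumann series shows that $g_k\ge f_k$, and that $g_k$ is even and supported in $\{-k,\dots,k\}$. In particular, $g_0=1_{\{0\}}$ and $g_1=\theta1_{\{-1,1\}}$.

The next residual is given by
$$f_{k+1}=\theta\,(1-1_{I_k})(T+T^{-1})g_k.$$
Its support is $I_{k+1}\setminus I_k$, and $f_{k+1}(k+1)\ge\theta^{k+1}$. This proves (ii). On that support $g_k$ vanishes. So, at the corresponding grid points, $u_k$ is a nonzero multiple of $(0,1,-1)$, which is parallel to $D$. Hence (2.2) gives $C_{k+1}=D$ there, and (i) follows.

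All the diagonals $i_1-i_2=\text{const}$ contain the same number of points. The stated inequality is therefore a consequence of (ii). $\square$

*Remarks.* For small $\delta$, and on each fixed mesh, the problem of Theorem 5.2 is covered by [13, Theorem 6.1]. Nevertheless, there is no sequence $\tau_k\to0$ such that $\|F(x_k)\|_r\le\tau_k^k\|F(x_0)\|_r$ for all meshes and starting points. So the hypothesis $\gamma>0$ cannot be removed from Theorem 3.3.

Three cases are not settled here. First, we have not proved that (3.3) is optimal when $d<2\gamma$. Second, for the scheme of Theorem 5.1 we only know that the critical summability exponent lies between $\lfloor d/2\rfloor$ and $d$. Third, the lower bound in (4.5) uses meshes with $N$ of order $k^{1/d}$, and so it does not determine the rate of the function space iteration of [9].
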